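# Certifying Memoryless Policies without Search: A Few Smoothed Rollouts Match Black-Box Reward Certificates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative reward of a reinforcement learning (RL) policy under observation attacks can be certified by sampling noisy rollouts, at a radius that decays with the horizon, or by searching the tree of attacked trajectories, at exponential cost. We show that search, like every other black-box use of a simulator, buys only logarithmic factors in radius once the policy may be smoothed.

Consider a horizon $H$, a finite action set $\mathcal A$, nonnegative rewards and a memoryless policy, in any metric. Suppose a certifier explores $N$ simulated paths and certifies a normalized value $v$ at per-step radius $\varepsilon$. Suppose also that it remains sound when rewards are deleted on any set of histories. We construct a smoothed policy, without using the simulator, for which $O(\eta^{-2})$ clean rollouts certify the value $v-6\eta$ against adaptive attacks.

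For fixed $\eta$, the radius shrinks by a factor $O(\sqrt{L\ell})$ for deterministic policies and $O(L\ell)$ for randomized ones, where $L\asymp\log(NH|\mathcal A|)$ and $\ell\asymp\log(H|\mathcal A|)$. In the worst case, the first factor is optimal up to a constant and the second up to $O(\ell)$. For policies with private memory, no such bound holds in general metric spaces. Cost is measured in simulator calls, and smoothing a general policy may be computationally expensive.

## 1 Introduction

An adversary who slightly perturbs an agent's observations can destroy its reward. CROP (Wu et al., 2022) introduced two ways to certify that this will not happen.

*Global smoothing* adds Gaussian noise of scale $\sigma$ to each observation and samples rollouts. Later work extended it to adaptive adversaries and sharpened it (Kumar et al., 2022; Mu et al., 2024; Li et al., 2026). With a fixed number of rollouts, these certificates become vacuous once the per-step radius is much larger than $\sigma/\sqrt H$.

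*Local smoothing* finds the actions that an attack could induce at each state, and the algorithm CROP-LoRe searches the resulting tree. Its radius need not decay with $H$, but its cost can be exponential. Wu et al. suggest that exhaustive exploration may be unavoidable for a certificate that assumes nothing about the environment. The tension between the two methods is still recorded in the survey of Zhao et al. (2027).

We therefore ask: *How much radius does search buy? Could some other black-box certifier do much better than both methods?*

We answer both questions for memoryless policies, separately on every environment. A certifier that explores few paths can succeed only if the adversary cannot transmit much information through the agent's actions. Otherwise the adversary could send a codeword that triggers a failure the certifier has never seen. We then let the agent *attack itself* at random, in such a way that its sensitivity to a real attack is a small multiple of the information carried by its own attack. Together these two facts make a few rollouts sufficient.

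**Technical Contributions.**

- We convert any reward certificate that explores $N$ paths, and is sound under deletion of rewards, into a Monte Carlo certificate for a smoothed policy (Theorem 1). The conversion covers memoryless policies, stochastic environments and every metric, with no dependence on dimension.
- For CROP-LoRe, the smoothed policy is an explicit softmax of the radii that the search already computes (Corollary 1).
- We prove lower bounds that hold against all replacement policies, including those with memory (Theorem 2). They show that the loss grows as $\sqrt{\log N}$ for deterministic policies, but as $\log N$ for randomized policies with many actions.
- We show that the conversion fails if the original policy can remember one observation (Theorem 3).

The table gives the factor lost in radius, for fixed accuracy and a fixed number of rollouts.

| Original policy | Upper bound | Worst-case lower bound |
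|---|---|---|
| Memoryless, deterministic | $O(\sqrt{L\ell})$ | $\Omega(\sqrt{L\ell})$ |
| Memoryless, randomized, fixed number of actions | $O(\ell\sqrt L)$ | $\Omega(\sqrt{L\ell})$ |
| Memoryless, randomized, any number of actions | $O(L\ell)$ | $\Omega(L)$ |
| With private memory | none | unbounded |

## 2 Preliminaries

**Environments.** States lie in a separable metric space $(\mathcal S,d)$, and $2\le|\mathcal A|<\infty$. A *path* is a sequence $\omega=(s_0,a_0,\dots,s_t,a_t)$ with $t<H$. An environment $M$ consists of an initial law, next-state laws $P(\cdot\mid\omega)$, and rewards $r_t=R(\omega)\ge0$. Markov decision processes (MDPs) are a special case, and discounting can be absorbed into $R$.

We fix a nondecreasing utility $u:[0,\infty)\to[0,1]$ and call $\mathbb E\,u(\sum_t r_t)$ the *value*. The choice $u(x)=\min\{x/J_{\max},1\}$ gives expectation bounds. The choice $u(x)=\mathbf 1\{x\ge y\}$ gives percentile and absolute bounds.

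**Threat model.** At each step, an adversary who knows the whole past replaces $s_t$ by an observation $o_t$ with $d(o_t,s_t)\le\varepsilon$. We write $J_\varepsilon(\pi;M)$ for the infimum of the value over these adversaries. A policy is *memoryless* if it is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. This includes policies on stacked frames when the whole stack is perturbed at each step. A policy *with memory* may use all earlier observations and coin flips.

**Divergences.** Logarithms are natural. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and
$$\mathsf h(p,q)=1-\sum_a\sqrt{p_aq_a}.$$
The function $\mathsf h$ is jointly convex, $\sqrt{\mathsf h}$ is a metric, and $\mathsf h\le\frac12\mathrm{KL}$. All objects are assumed measurable, and optimizers over compact sets are chosen measurably.

## 3 Criteria for Black-Box Reward Certification

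Certifiers often replace the true effect of an attack by a relaxation. The following definition covers both the exact and the relaxed problem.

**Definition 1 (Envelope).** An *envelope* is a family of nonempty compact convex sets $K_\rho(s)\subseteq\Delta(\mathcal A)$, for $\rho\ge0$, such that
$$K_\rho(o)\subseteq K_{\rho'}(s)\qquad\text{whenever }\rho'\ge\rho+d(o,s).\tag{1}$$
Its value $J(K_\varepsilon;M)$ is the infimum of the value over all rules that choose $p_t\in K_\varepsilon(s_t)$ from the past and play $a_t\sim p_t$.

The envelope *has radii* if there are 1-Lipschitz functions $D_a:\mathcal S\to[0,\varepsilon]$ with $\min_aD_a\equiv0$, such that $K_\varepsilon(s)$ contains the point mass at $a$ whenever $D_a(s)<\varepsilon$.

The *exact envelope* of a memoryless policy is the closed convex hull of $\{\pi(o):d(o,s)\le\rho\}$. By backward induction, its value is $J_\varepsilon(\pi;M)$. If $\pi$ is deterministic, this envelope has the radii $D_a(s)=\min\{\varepsilon,d(s,\pi^{-1}(a))\}$.

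CROP uses 1-Lipschitz scores $\varphi_a$, obtained from the smoothed Q-function (Wu et al., 2022, Lemma 3). Its envelope consists of the distributions on actions with $(\max_b\varphi_b-\varphi_a)/2\le\rho$. Truncating these score gaps at $\varepsilon$ gives radii.

**Definition 2 (Certifier).** A *certifier* is a randomized algorithm that knows everything except the environment and makes a bounded number of simulator calls. A call either draws an initial state, or applies an action to a previously generated history and returns the reward and a fresh next state. The certifier *explores $N$ paths* if the paths it queries are always prefixes of at most $N$ paths. It is *sound* for a quantity $J$ on an environment $M$ if its output exceeds $J(M)$ with probability at most $1/3$.

For a set $T$ of paths, let $M^T$ have the dynamics of $M$, with the reward set to zero on every path that has a prefix in $T$. A path counts as its own prefix.

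**Definition 3 (Black-box certificate).** A certifier *certifies $J\ge v$ on $M$ with $N$ paths* if:

- on $M$, it explores $N$ paths and outputs at least $v$ with probability at least $2/3$;
- it is sound on every $M^T$.

The second condition formalizes being agnostic to the environment. It holds for tree search in deterministic environments, and for any certifier that is sound on history-dependent environments. It excludes dynamic programming that merges repeated states. In atomless environments, soundness for MDPs already implies it.

**Proposition 1.** Suppose the initial law and all next-state laws of $M$ are atomless. A certifier for $J(K_\varepsilon;\cdot)$ that is sound on every MDP is sound on every $M^T$.

## 4 Smoothing Strategies for the Per-State Action

Fix an envelope, a radius $\varepsilon>0$ and an accuracy $\eta\in(0,1/2]$. For a target radius $\delta$, put
$$\ell=\log(H|\mathcal A|/\eta),\qquad\theta=\delta/\varepsilon.$$

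**Definition 4 (Self-attack).** A *self-attack* is a family of laws $\mu_s$ on $\Delta(\mathcal A)$ satisfying
$$\mathbb E_{p\sim\mu_s}\mathrm{TV}(p,K_\varepsilon(s))\le\eta/H\qquad\text{for all }s.\tag{2}$$
Its *smoothed policy* and its *information* are
$$\tilde\pi(s)=\mathbb E_{p\sim\mu_s}\,p,\qquad I(s)=\mathbb E_{p\sim\mu_s}\mathrm{KL}(p\,\|\,\tilde\pi(s)).$$
It is *$\beta$-stable at radius $\delta$* if
$$\mathsf h(\tilde\pi(s),\tilde\pi(o))\le\beta\,I(s)\qquad\text{whenever }d(o,s)\le\delta.\tag{3}$$

The bound (3) is proportional to $I(s)$. Steps at which the self-attack carries little information therefore cost little, however many of them there are. We give three constructions, none of which depends on $\delta$.

**Lemma 1 (Softmax of squared radii).** Suppose the envelope has radii. Let $\mu_s$ choose the point mass at $a$ with probability proportional to $\exp(-\ell D_a(s)^2/\varepsilon^2)$. This is a self-attack, and $I(s)$ is the entropy of $\tilde\pi(s)$. For $\theta\le1/(2\ell)$, it is $8\ell\theta^2$-stable.

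For randomized policies, we can apply a softmax to a grid of action distributions.

**Lemma 2 (Softmax on a grid).** Every envelope has a self-attack that is $64|\mathcal A|^2\ell^2\theta^2$-stable for all $\theta\le1/(4|\mathcal A|\ell)$.

To avoid the polynomial dependence on $|\mathcal A|$, the agent uses the *most informative* attack at a random radius. For compact $K\subseteq\Delta(\mathcal A)$, let $\mu^K$ be a law on $K$ that maximizes the mutual information between $p\sim\mu^K$ and $a\sim p$.

**Lemma 3 (Capacity smoothing).** Let $\mu_s$ draw $\rho$ from the exponential law of rate $\ell/\varepsilon$, and then draw $p\sim\mu^{K_\rho(s)}$. This is a self-attack. For $\theta\le1/\ell$, it is $5\ell\theta$-stable.

## 5 Certification Strategies for the Cumulative Reward

### 5.1 Certification from clean rollouts

Let a self-attack be $\beta$-stable at radius $\delta$. On a clean rollout of $\tilde\pi$, we count rewards only while the accumulated information is within budget:
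$$R^\circ=\sum_t r_t\,\mathbf 1\Big\{\beta\sum_{j\le t}I(s_j)\le\eta^2/2\Big\}.$$

**Lemma 4 (Rollout bound).** In every environment, $J_\delta(\tilde\pi;M)\ge\mathbb E\,u(R^\circ)-\eta$.

**The rollout certifier.** Given a failure probability $\alpha$, run $m=\lceil\log(1/\alpha)/(2\eta^2)\rceil$ independent clean rollouts. Output the empirical mean of $u(R^\circ)$ minus $2\eta$. No backtracking is needed.

### 5.2 Every certificate limits information

The next lemma says that a certificate must survive any random trap that the certifier is unlikely to find.

**Lemma 5 (Planting).** Suppose $J\ge v$ is certified on $M$ with $N$ paths. Let $T_W$ be a random set of paths, such that each fixed path has a prefix in $T_W$ with probability at most $\xi$. Then
$$\Pr_W\big[J(M^{T_W})\ge v\big]\ge1-3N\xi.$$

From now on, let $L=\log(3NH|\mathcal A|/\eta)$.

**Lemma 6 (Information bound).** Suppose $J(K_\varepsilon;\cdot)\ge v$ is certified on $M$ with $N$ paths. For every self-attack, a clean rollout of $\tilde\pi$ can be coupled with a random time $\tau$ such that
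$$\mathbb E\,u\Big(\sum_{t<\tau}r_t\Big)\ge v-2\eta,\qquad\mathbb E\sum_{t<\tau}I(s_t)\le L.$$

*Proof Sketch.* Treat the coins of the self-attack as a random codeword. Plant a trap that fires when the likelihood ratio of this codeword reaches $3N/\eta$. The certifier rarely finds the trap, so the self-attack must earn nearly $v$ before it fires. Until then, the accumulated information is logarithmic in $N$.

### 5.3 Rollouts match black-box certificates

**Theorem 1.** Let $K$ be an envelope, for example the exact envelope of a memoryless policy. Choose one of the following constructions and set $\delta=\varepsilon/\Lambda$:

1. Lemma 1, if $K$ has radii, with $\Lambda=4\eta^{-3/2}\sqrt{L\ell}$;
2. Lemma 2, with $\Lambda=12\eta^{-3/2}|\mathcal A|\,\ell\sqrt L$;
3. Lemma 3, with $\Lambda=10\eta^{-3}L\ell$.

Then the following hold.

- *Soundness.* On every environment, the rollout certifier outputs at most $J_\delta(\tilde\pi;M)$ with probability at least $1-\alpha$.
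- *Completeness.* If some certifier certifies $J(K_\varepsilon;\cdot)\ge v$ on $M$ with $N$ paths, then the rollout certifier outputs at least $v-6\eta$ on $M$ with probability at least $1-\alpha$.

The policy $\tilde\pi$ depends only on $K,\varepsilon,H$ and $\eta$. If $L$ is replaced by $H\log|\mathcal A|+\ell$, completeness holds on every environment with $v=J(K_\varepsilon;M)$.

Thus one smoothed policy competes with all certifiers on all environments. For deterministic policies and fixed accuracy, the loss is at most about $\sqrt H$, up to logarithms. It is polylogarithmic in $H$ and $|\mathcal A|$ whenever some certifier succeeds with polynomially many calls.

**Corollary 1.** Consider a deterministic environment with a fixed initial state. Suppose the CROP-LoRe tree at radius $\varepsilon$, built from exact scores and without merging states, has $N$ leaves and minimum return $y$. For the policy of Lemma 1, with probability at least $1-\alpha$, the rollout certifier establishes
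$$\Pr\Big[\sum_t r_t\ge y\Big]\ge1-6\eta$$
under every adaptive attack of radius $\eta^{3/2}\varepsilon/(4\sqrt{L\ell})$.

For example, with fixed $\eta$ and $|\mathcal A|$, a tree with $\exp(H^{0.1})$ leaves is replaced by a constant number of rollouts. The radius shrinks by a factor $O(H^{0.05}\sqrt{\log H})$.

## 6 Tightness of the Certification

In this section $u(x)=\min\{x,1\}$. The certifiers that we construct are sound on all environments. The lower bounds apply to every replacement policy, with or without memory, and to every certifier in Definition 3.

**Theorem 2 (Memoryless policies).**

(a) Let $n\ge1$ and $1\le k\le H/8$ be integers, and put $\lambda=\frac13\log\frac{nH}{4k}$. There is an environment on $(\mathbb R^n,\|\cdot\|_\infty)$ with $n+1$ actions, and a deterministic memoryless policy, for which $J_1\ge0.9$ is certified with $N\le200(enH/k)^k$ paths. On this environment, certifying $J_\delta\ge1/2$ for any policy and any $\delta\le1/2$ requires
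$$m>\tfrac1{12}\exp\big(k\tanh^2(\lambda\delta)/8\big)\quad\text{paths.}$$

(b) Let $n\ge4$ be a power of two and $H\ge2000n$. There is an environment on $\{\pm1\}^n$ with Hamming distance and $2n$ actions, and a randomized memoryless policy, for which $J_{n/4}\ge0.9$ is certified with $N=2\cdot10^4\cdot6^H$ paths. On this environment, certifying $J_1\ge1/2$ for any policy requires
$$m>\tfrac1{12}\exp\big(H/(32n)\big)\quad\text{paths.}$$

To compare with Theorem 1, fix $m$ and $\eta\le1/15$.

In (a), take $k\le H^{0.9}$ sufficiently large. Then $\lambda\asymp\ell$ and $L=O(k\ell)$, while every certifiable radius is $O(1/(\lambda\sqrt k))$. Hence $\Lambda=\Omega(\sqrt{L\ell})$ is necessary. For $n=1$ this example has scalar observations and two actions.

In (b), take $H=\lceil2000n\log(12m)\rceil$. Then $\Lambda>n/4=\Omega(L)$ is necessary.

**Theorem 3 (Memory breaks the conversion).** For every $m$ there are $H$ and $N$ with the following property. For every integer $\varepsilon\ge1$, there is a two-action environment on a finite metric space such that:

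- a policy that remembers one observation has $J_\varepsilon\ge0.9$ certified with $N$ paths;
- no policy has $J_1\ge1/2$ certified with $m$ paths.

Since $H$ and $N$ do not depend on $\varepsilon$, no factor $\Lambda(N,H,|\mathcal A|,\eta)$ can work for policies with memory. The obstruction is sequential. The adversary must corrupt an observation before learning how the agent will use it.

## 7 Related Work

**Reward certification.** Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) was applied to cumulative rewards by Wu et al. (2022) and Kumar et al. (2022). Mu et al. (2024) and Li et al. (2026) use divergence relaxations, and Wang et al. (2025) train policies to enlarge the certified radius. Zhang et al. (2020) formalize the threat model. Kumar et al. prove their bound tight among environments with a given clean success probability. Theorem 1 instead compares with every black-box certifier on each given environment.

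**Robustness and privacy.** The closest conceptual precedents convert robust estimators into private ones (Hopkins et al., 2023; Asi et al., 2023) or relate notions of stability (Bun et al., 2023). Those results concern a single output computed from a dataset. Here the resource is exploration of a simulator, the attack is adaptive, and the decisions are sequential.

**Techniques.** Lemmas 1 and 2 are variants of the exponential and inverse sensitivity mechanisms (McSherry and Talwar, 2007; Asi and Duchi, 2020). Lemma 3 uses Kemperman's capacity theorem (1974), and parallels the Hölder continuity of centers of sets that goes back to Lindenstrauss (1964). The budget in Lemma 4 acts like a privacy filter (Feldman and Zrnic, 2021). Lemma 6 adapts random coding with threshold decoding (Shannon, 1957).

The lower bounds use fingerprinting (Bun et al., 2014). Theorem 2(a) is modeled on private selection (Steinke and Ullman, 2017), and the Hadamard sampler in Theorem 2(b) resembles vector quantizers of Gandikota et al. (2021).

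**Conclusions.** For memoryless policies, black-box search can be replaced by smoothing and a few rollouts, at a loss in radius that is polylogarithmic in the size of the search. The new certificate concerns the smoothed policy and holds with high probability. Lemma 1 needs only the radii, whereas Lemmas 2 and 3 require optimization over the envelope. For randomized policies, gaps of $\sqrt\ell$ and $\ell$ remain, and we have not optimized the dependence on $\eta$.

## Appendix A: Proofs

The appendix is organized as follows:

- A.1–A.3 prove the per-state bounds.
- A.4–A.7 prove the conversion.
- A.8–A.9 prove the lower bounds.
- A.10 proves Proposition 1.

We use $L\ge\ell\ge\log4$, and $|e^y-1|\le2|y|$ for $|y|\le1$.

### A.1 Proof of Lemma 1

Put $x_a=\sqrt{2\ell}\,D_a(s)/\varepsilon$ and $Z=\sum_ae^{-x_a^2/2}$. Then $p=\tilde\pi(s)$ has entries $p_a=e^{-x_a^2/2}/Z$. Choose $a_*$ with $x_{a_*}=0$, so that $Z\ge1$ and $p_{a_*}=1/Z$.

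Actions with $D_a(s)=\varepsilon$ have total probability at most $|\mathcal A|e^{-\ell}=\eta/H$. This proves (2). Since $\mu_s$ is supported on point masses, $I(s)$ is the entropy of $p$, and
$$I(s)=\tfrac12\sum_ap_ax_a^2+\log Z\ \ge\ \tfrac12\sum_ap_ax_a^2+1-p_{a_*}.\tag{4}$$

Define $x'_a$ in the same way at $o$. Then $|x'_a-x_a|\le\kappa:=\theta\sqrt{2\ell}\le1$. The policy $q=\tilde\pi(o)$ satisfies $q_a\propto p_ae^{g_a}$, where $g_a=(x_a^2-x_a'^2)/2$. We have
$$|g_a|\le\kappa\sqrt{2\ell}\le1,\qquad|g_a|\le\kappa(x_a+\kappa/2).$$
Therefore $|g_a-g_{a_*}|\le\min\{2,\kappa(x_a+1)\}$.

Let $\psi\in[0,\pi/2]$ be the angle between the unit vectors $\sqrt p$ and $\sqrt q$. Then $\mathsf h(p,q)=1-\cos\psi\le\sin^2\psi$, which is the squared distance from $\sqrt p$ to the line through $\sqrt q$. That line contains the vector with entries $\sqrt{p_a}\,e^{(g_a-g_{a_*})/2}$. Hence
$$\mathsf h(p,q)\le\sum_ap_a\big(1-e^{(g_a-g_{a_*})/2}\big)^2\le\sum_{a\ne a_*}p_a(g_a-g_{a_*})^2\le2\kappa^2\Big(\sum_ap_ax_a^2+1-p_{a_*}\Big).$$
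By (4), this is at most $4\kappa^2I(s)=8\ell\theta^2I(s)$. ∎

### A.2 Proof of Lemma 2

Let $k=\lceil H|\mathcal A|/\eta\rceil$ and $\zeta=\eta/(2H)$. Let $\mathcal G$ be the set of distributions whose entries are multiples of $1/k$. Every distribution is within total variation $|\mathcal A|/(2k)\le\zeta$ of $\mathcal G$, and
$$|\mathcal G|\le(k+1)^{|\mathcal A|-1}\le e^{2\ell(|\mathcal A|-1)}.$$

For $p\in\mathcal G$, define
$$D_p(s)=\min\big\{\varepsilon,\ \inf\{\rho:\mathrm{TV}(p,K_\rho(s))\le\zeta\}\big\}.$$
These functions are 1-Lipschitz by (1), and $\min_pD_p(s)=0$. Set $\mu_s(p)\propto e^{-\lambda D_p(s)}$ with $\lambda=2|\mathcal A|\ell/\varepsilon$.

The points with $D_p(s)=\varepsilon$ have total mass at most $e^{-2\ell}\le\zeta$. Every other point is within $\zeta$ of $K_\varepsilon(s)$. This proves (2).

Now let $d(o,s)\le\delta$, and write $\mu_o(p)=(1+c(p))\mu_s(p)$. Since $|\log(1+c)|\le2\lambda\delta\le1$, we have $|c|\le4\lambda\delta$. Also $\mathbb E_{\mu_s}c=0$.

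Put $P=\tilde\pi(s)$ and $Q=\tilde\pi(o)$. Let $\nu_a(p)=\mu_s(p)p_a/P_a$ be the posterior law of $p$ given the action $a$. Then
$$|Q_a-P_a|=\big|\mathbb E_{\mu_s}[c(p)(p_a-P_a)]\big|\le4\lambda\delta\,P_a\|\nu_a-\mu_s\|_1.$$
By Pinsker's inequality and the identity $I(s)=\sum_aP_a\mathrm{KL}(\nu_a\|\mu_s)$,
$$\mathsf h(P,Q)\le\frac12\sum_a\frac{(Q_a-P_a)^2}{P_a}\le16\lambda^2\delta^2I(s)=64|\mathcal A|^2\ell^2\theta^2I(s).\qquad∎$$

### A.3 Proof of Lemma 3

Let $C(K)$ be the maximal mutual information, and let $P^K$ be the mean of $\mu^K$. We use the capacity theorem (Kemperman, 1974): for compact $K\subseteq\Delta(\mathcal A)$, the maximum is attained, and $\mathrm{KL}(p\|P^K)\le C(K)$ for all $p\in K$.

For every distribution $Q$, expanding the logarithm gives
$$\mathbb E_{p\sim\mu^K}\mathrm{KL}(p\|Q)=C(K)+\mathrm{KL}(P^K\|Q).\tag{5}$$
If $K\subseteq K'$, taking $Q=P^{K'}$ yields
$$\mathrm{KL}(P^K\|P^{K'})\le C(K')-C(K).\tag{6}$$

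Put $\lambda=\ell/\varepsilon$. Since $\Pr[\rho>\varepsilon]=e^{-\ell}\le\eta/H$, condition (2) holds. Let $c(\rho)=C(K_\rho(s))$ for $\rho\ge0$, and $c(\rho)=0$ for $\rho<0$. Taking $Q=\tilde\pi(s)$ in (5) and averaging over $\rho$ gives $I(s)\ge\mathbb E\,c(\rho)$.

Let $d(o,s)\le\delta$. By (1), both $K_\rho(s)$ and $K_\rho(o)$ lie inside $K_{\rho+\delta}(s)$, and both have capacity at least $c(\rho-\delta)$. Apply (6) to each inclusion, use $\mathsf h\le\frac12\mathrm{KL}$, and apply the triangle inequality for $\sqrt{\mathsf h}$. This gives
$$\mathsf h\big(P^{K_\rho(s)},P^{K_\rho(o)}\big)\le2\,[c(\rho+\delta)-c(\rho-\delta)].$$

For the exponential law, $\mathbb E\,c(\rho+\delta)\le e^{\lambda\delta}\mathbb E\,c(\rho)$ and $\mathbb E\,c(\rho-\delta)=e^{-\lambda\delta}\mathbb E\,c(\rho)$. By joint convexity and $\lambda\delta\le1$,
$$\mathsf h(\tilde\pi(s),\tilde\pi(o))\le4\sinh(\lambda\delta)\,\mathbb E\,c(\rho)\le5\ell\theta\,I(s).\qquad∎$$

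### A.4 Proof of Lemma 4

Fix an adversary and put $B=\eta^2/2$. Given the true history, the attacked action has a law $q_t$ that is a mixture of the laws $\tilde\pi(o)$ with $d(o,s_t)\le\delta$. By convexity,
$$h_t:=\mathsf h(\tilde\pi(s_t),q_t)\le\beta I(s_t).$$

Switch the attack off from the first $t$ at which $\beta\sum_{j\le t}I(s_j)>B$. This does not change the law of $R^\circ$, and it ensures that $\sum_th_t\le B$ on every trajectory.

We compare the clean process with this stopped attack. Given a history ending in $s_t$, we claim that the Hellinger affinity $\int\sqrt{dP\,dQ}$ between the two laws of the remaining trajectory is at least $1-(B-\sum_{j<t}h_j)$. This holds after the last step. The environment kernels agree, so the backward induction step follows from
$$(1-h_t)\Big(1-B+\sum_{j\le t}h_j\Big)\ge1-B+\sum_{j<t}h_j.$$

The two trajectory laws therefore have affinity at least $1-B$. Their total variation distance is at most $\sqrt{1-(1-B)^2}\le\eta$. Since $\sum_tr_t\ge R^\circ$ and $u$ is nondecreasing with values in $[0,1]$, the lemma follows. ∎

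### A.5 Proof of Lemma 5

Run the certifier on $M$, independently of $W$. Let $e(W)$ be the probability, given $W$, that it queries a path with a prefix in $T_W$. A union bound over its $N$ paths gives $\mathbb E\,e(W)\le N\xi$. Hence $e(W)<1/3$ with probability at least $1-3N\xi$.

Fix such a $W$. The runs on $M$ and $M^{T_W}$ agree unless such a query occurs. On $M^{T_W}$, the output is therefore at least $v$ with probability greater than $1/3$. Soundness forces $J(M^{T_W})\ge v$. ∎

### A.6 Proof of Lemma 6

We may assume $v\in[0,1]$. Let $W_0,\dots,W_{H-1}$ be independent uniform variables. Choose $f$ so that $f(s,W_t)$ has law $\mu_s$ for each $s$. For a path, define
$$Z_t=\frac{f(s_t,W_t)(a_t)}{\tilde\pi(a_t\mid s_t)},$$
with $Z_t=1$ if the denominator vanishes. Put $G=3N/\eta$, and let $T_W$ consist of the paths with $\prod_{j\le t}Z_j\ge G$.

**The value before the trap.** On a fixed path, the $Z_t$ are independent, nonnegative and of mean one. By the maximal inequality for nonnegative martingales, the path has a prefix in $T_W$ with probability at most $1/G$. Lemma 5 gives $J(K_\varepsilon;M^{T_W})\ge v$ with probability at least $1-\eta$.

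For each $W$, consider the rule that plays the point of $K_\varepsilon(s_t)$ nearest to $f(s_t,W_t)$. This rule is admissible. Averaged over $W$, its value on $M^{T_W}$ is thus at least $v-\eta$.

Couple it with the rule that plays $f(s_t,W_t)$ itself. Under the latter rule, $W_t$ is independent of $s_t$. By (2), the two rules ever choose different actions with probability at most $\eta$.

When $W$ is random, the latter rule generates exactly a clean rollout of $\tilde\pi$. Let $\tau$ be the first $t$ with $\prod_{j\le t}Z_j\ge G$, or $H$ if there is none. The return on $M^{T_W}$ is $\sum_{t<\tau}r_t$. This proves the first inequality.

**The information before the trap.** Given the past and $s_t$, the mean of $\log Z_t$ is $I(s_t)$. Put $\tau'=\min\{\tau,H-1\}$. The event $t\le\tau'$ is determined before step $t$, so
$$\mathbb E\sum_{t<\tau}I(s_t)\le\mathbb E\sum_{t\le\tau'}\log Z_t\le\log G+\mathbb E\max_t\log\frac1{\tilde\pi(a_t\mid s_t)}.$$
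The last step uses $\prod_{t<\tau'}Z_t<G$ and $Z_{\tau'}\le1/\tilde\pi(a_{\tau'}\mid s_{\tau'})$.

Finally, $\mathbb E[1/\tilde\pi(a_t\mid s_t)]\le|\mathcal A|$ for each $t$. Bounding the maximum by a sum and applying Jensen's inequality, the last expectation is at most $\log(H|\mathcal A|)$. The total is $L$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

In each of the three cases, $\theta=1/\Lambda$ lies in the range of the corresponding lemma, and substitution gives
$$\beta\le\eta^3/(2L).$$

By Hoeffding's inequality, the empirical mean of $u(R^\circ)$ exceeds its expectation by more than $\eta$ with probability at most $\alpha$. Together with Lemma 4, this proves soundness.

For completeness, take $\tau$ from Lemma 6. By Markov's inequality, $\sum_{t<\tau}I(s_t)\le L/\eta$ with probability at least $1-\eta$. On this event, $\beta\sum_{t<\tau}I(s_t)\le\eta^2/2$, so $R^\circ\ge\sum_{t<\tau}r_t$. Hence
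$$\mathbb E\,u(R^\circ)\ge v-3\eta.$$
With probability at least $1-\alpha$, the empirical mean is at least $v-4\eta$. The output is then at least $v-6\eta$.

For the last assertion, take $\tau=H$. The coupling in A.6 shows that the clean value of $\tilde\pi$ is at least $J(K_\varepsilon;M)-\eta$. Moreover, $\sum_tI(s_t)\le H\log|\mathcal A|$. The same argument applies.

For Corollary 1, use CROP's envelope and $u(x)=\mathbf 1\{x\ge y\}$. Searching the tree without merging states computes the envelope's value on every $M^T$. It therefore certifies the value 1 on $M$ with $N$ paths, and case 1 applies. ∎

### A.8 Proof of Theorem 2

We use the following consequence of Lemma 5, here and in A.9.

**Lemma 7.** Suppose a random variable $W$ specifies a set $T_W$ and an attack of radius $\delta$, such that:

- each fixed path has a prefix in $T_W$ with probability at most $\xi$;
- for every policy, the value under this attack on $M^{T_W}$, averaged over $W$, is at most $2\xi$.

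Then certifying $J_\delta\ge1/2$ on $M$, for any policy, requires $m>1/(12\xi)$ paths.

*Proof.* Otherwise $m\xi\le1/12$. By Lemma 5, the averaged value is at least $\frac34\cdot\frac12>\frac16\ge2\xi$, a contradiction. ∎

**Part (a): the environment.** The coordinates of all states are independent exponential variables of rate $\lambda$. The agent either waits or takes one coordinate. The game ends at the $k$-th take or the last step, whichever comes first. An *error* is taking a coordinate below 1, or waiting while some coordinate is at least 3. Reward 1 is paid when the game ends if there has been no error. All other rewards are zero.

Let $\pi$ take the largest observed coordinate if it is at least 2, and wait otherwise. Under attacks of radius 1, it never makes an error, whatever the states are.

**Part (a): the certifier.** Let $\mathcal W$ be the set of action sequences with at most $k$ takes, so $|\mathcal W|\le(enH/k)^k$. Call a rollout *bad* if the game ends without error but the reward collected by then is below 1. Run $200|\mathcal W|$ open-loop rollouts with uniformly random sequences from $\mathcal W$. Output $0.9$ if none is bad, and 0 otherwise.

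In an arbitrary environment, let $F$ be the sum, over $w\in\mathcal W$, of the probability that the open-loop rollout of $w$ is bad. Conditional action probabilities are at most one, so any attack on $\pi$ produces a bad rollout with probability at most $F$.

If $F\le0.01$, then $J_1\ge0.99$. If $F>0.01$, the certifier sees no bad rollout with probability at most $e^{-2}<1/3$. It is therefore sound. On our environment it always outputs $0.9$.

**Part (a): the lower bound.** Let $W\in\{\pm1\}^{H\times n}$ be uniform, and attack with $o_t=s_t+\delta W_t$. Put $b=\tanh(\lambda\delta)$ and $\xi=e^{-kb^2/8}$. Let $T_W$ consist of the paths that end in a $k$-th take and whose taken coordinates have signs summing to at least $kb/2$. By Hoeffding's inequality, a fixed path has a prefix in $T_W$ with probability at most $\xi$.

There are two ways for a policy to be paid on $M^{T_W}$.

The first is to make fewer than $k$ takes without error. Then fewer than $k$ states have a coordinate at least 3. Each state has such a coordinate with probability at least $1-e^{-4k/H}\ge2k/H$. By a Chernoff bound, this case has probability at most $e^{-k/4}\le\xi$.

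The second is to make $k$ valid takes whose signs sum to less than $kb/2$. Every valid take has observed value at least $1-\delta\ge\delta$. Given an observed value $o\ge\delta$, the likelihoods of the signs $\pm1$ are proportional to $e^{\pm\lambda\delta}$, so the sign has mean $b$. Condition on all observations and the policy's coins. The takes are then fixed and the signs are independent. By Hoeffding's inequality, this case also has probability at most $\xi$.

Lemma 7 proves part (a).

**Part (b): the environment.** States are independent and uniform in $\{\pm1\}^n$. The actions are the vectors $\pm c_1,\dots,\pm c_n$, where the $c_i$ are the rows of a Hadamard matrix. The only reward is 1 at the last step, paid if
$$\sum_t\langle s_t,a_t\rangle\ge H\sqrt n/4.\tag{7}$$

For an observation $o$, put $\gamma_i=\langle c_i,o\rangle/n^{3/2}$. Then $\sum_i\gamma_i^2=1/n$, so $\sum_i|\gamma_i|\le1$. Let $\pi$ play $\operatorname{sign}(\gamma_i)c_i$ with probability $|\gamma_i|$, and a uniform action with the remaining probability. Its mean action is $o/\sqrt n$, and
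$$2n\sum_a\pi(a\mid o)^2\le2(1+1/\sqrt2)^2\le6.\tag{8}$$

Under an attack of radius $n/4$, in any environment, $\langle s_t,a_t\rangle$ has conditional mean at least $\sqrt n/2$ and absolute value at most $n$. By Chebyshev's inequality for its martingale part, (7) fails with probability at most $16n/H\le0.01$.

**Part (b): the certifier.** Call a rollout *bad* if it satisfies (7) but its return is below 1. Run $N$ rollouts with uniform actions. Output $0.9$ if none is bad, and 0 otherwise.

Let $q$ be the probability that such a rollout is bad. If $q>10^{-4}6^{-H}$, the certifier sees no bad rollout with probability at most $e^{-2}$.

Suppose instead that $q\le10^{-4}6^{-H}$. The bound (8) is preserved under mixtures. The likelihood ratio of any attacked trajectory, relative to uniform actions, therefore has second moment at most $6^H$. By Cauchy–Schwarz, an attacked rollout is bad with probability at most $0.01$, so $J_{n/4}\ge0.98$. The certifier is thus sound, and on our environment it always outputs $0.9$.

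**Part (b): the lower bound.** At step $t$, flip an independent uniform coordinate $W_t$. Put
$$g_t=\langle s_t,a_t\rangle/n,\qquad y_t=s_t(W_t)\,a_t(W_t),\qquad\Gamma=H/(4\sqrt n).$$
Let $T_W$ consist of the full-length paths with $\sum_tg_t\ge\Gamma$ and $\sum_ty_t\le0$. On a fixed path, the $y_t$ are independent signs with means $g_t$. The path therefore lies in $T_W$ with probability at most
$$\xi=e^{-\Gamma^2/(2H)}=e^{-H/(32n)}.$$

Under the attack, the observations are uniform and independent of $W$. Given all observations and actions, the variables
$$Y_t=\langle o_t,a_t\rangle/n-o_t(W_t)\,a_t(W_t)=g_t+(1-2/n)y_t$$
are independent, have mean zero, and each lie in an interval of length 2. Payment on $M^{T_W}$ requires $\sum_tg_t\ge\Gamma$ and $\sum_ty_t>0$, and hence $\sum_tY_t\ge\Gamma$. By Hoeffding's inequality, this has probability at most $\xi$. Lemma 7 proves part (b). ∎

### A.9 Proof of Theorem 3

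Choose an even $n\ge8$ large enough that, with $k=n^3$,
$$k\,2^{1-n/2}\le0.05,\qquad e^{2k/(9n^2)}\ge12m.$$
Set $H=2k$. Take a finite connected 3-regular graph of girth greater than $2(\varepsilon+n+2)$. Such graphs exist by Erdős and Sachs (1963).

**The environment.** A *track* is a non-backtracking walk $y=(y_0,\dots,y_{n+1})$. The states are the vertices and the tracks. The distance between two vertices is their graph distance, truncated at $\varepsilon+1$. All other pairs of distinct states are at distance $\varepsilon+1$, so tracks cannot be perturbed.

There are $k$ independent rounds. Each draws a uniform track $y$ and a uniform index $i\in\{1,\dots,n\}$. The round's first state is $x=y_i$, where the action is ignored. Its second state is $y$, where the agent plays $a\in\{\pm1\}$. It is an error to play $+1$ when $i\le2$, or $-1$ when $i\ge n-1$. The only reward is 1 at the end, paid if there has been no error.

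**The policy.** The agent remembers the observed vertex $o$. It finds the vertex $y_j$ nearest to $o$ in graph distance, and plays $+1$ exactly when $j>n/2$.

By the girth assumption, $y_j$ is the last vertex of $y$ on the geodesic from $x$ to $o$. An error requires that geodesic to follow $y$, in the direction determined by $i$, for at least $n/2-1$ edges. The adversary chooses $o$ before seeing $y$. Given $x$ and $i$, the track continues in each direction as a uniform non-backtracking walk. Each round therefore has error probability at most $2^{1-n/2}$, and $J_\varepsilon\ge0.95$.

**The certifier.** In an arbitrary environment, assign utility zero to any trajectory with a round that is not of the form $(y_i,y)$ with $1\le i\le n$. This can only lower the value.

In a well-formed round, the agent's action depends on $o$ only through the first $n$ edges of the geodesic from $x$. The adversary therefore faces an $H$-step control problem with at most $3\cdot2^n$ distinct choices per step and payoff in $[0,1]$.

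Sparse sampling (Kearns et al., 2002) estimates the optimal value of such a problem within $0.02$, with probability at least $2/3$. Its number $N$ of simulator calls depends only on the horizon and the number of choices, and hence not on $\varepsilon$. Subtracting $0.02$ from the estimate gives a certifier that is sound on all environments and certifies $0.9$ on ours.

**The lower bound.** For each round and each vertex, let $W$ specify an independent uniform neighbor. The attack shows the agent the neighbor $o$ assigned to $x$. Put $w=1$ if $o=y_{i+1}$, $w=-1$ if $o=y_{i-1}$, and $w=0$ otherwise.

Let $T_W$ consist of the well-formed full-length paths on which the sum of $wa$ over the rounds is at least $2k/(3n)$. On a fixed path, these terms are independent, have mean zero and lie in $[-1,1]$. The path therefore lies in $T_W$ with probability at most $\xi=e^{-2k/(9n^2)}$.

Call an attacked round *extreme* if $o\in\{y_0,y_1,y_n,y_{n+1}\}$. This has probability $4/(3n)$, and an error-free extreme round has $wa=1$.

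In any other round, $w$ has mean zero given the past and $(o,y)$. Indeed, either $o$ is off the track and $w=0$, or $o=y_j$ and the two indices $i=j\pm1$ are equally likely.

Define $X=1$ in extreme rounds and $X=wa$ otherwise. For every policy, $X\in[-1,1]$ has conditional mean $4/(3n)$ given the earlier rounds. Payment on $M^{T_W}$ requires no errors, so that $X=wa$ throughout, and it requires $\sum X<2k/(3n)$. By the Azuma–Hoeffding inequality, this has probability at most $\xi$.

Lemma 7 shows that more than $1/(12\xi)\ge m$ paths are needed. ∎

### A.10 Proof of Proposition 1

Suppose the certifier makes at most $c$ calls and is not sound on $M^T$. Then there are $v$ and $\gamma>0$ such that it outputs at least $v$ with probability at least $1/3+2\gamma$, while some admissible rule has value below $v$ on $M^T$.

Draw $k$ independent initial states. Recursively, for every generated history and every action, draw $k$ independent next states, down to depth $H$. Since the laws are atomless, all these states are almost surely distinct.

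Define an MDP $M_k$ that starts at a uniform root and moves to a uniform child under the chosen action. Each of its states determines its history, so we can give it the rewards of $M^T$. Define it arbitrarily on all other states.

Averaged over $M_k$, the certifier's transcript can be coupled with its transcript on $M^T$ until a root or child is drawn twice. This happens with probability at most $c^2/k$. For large $k$, the certifier therefore outputs at least $v$ with average probability at least $1/3+\gamma$. With probability at least $\gamma$ over $M_k$, it does so with probability greater than $1/3$.

The value of the fixed rule on $M_k$ is an average of $k$ independent variables in $[0,1]$, one for each root. Their mean is its value on $M^T$. This value is thus below $v$ with probability tending to one.

For large $k$, some $M_k$ has both properties. This contradicts soundness on MDPs. ∎
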